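# The Value of a Round in Human–AI Collaboration with Conditionally Independent Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent frameworks let a human and an AI refine a prediction set over many rounds while controlling its errors. They do not say what the rounds achieve or how many are needed. We answer both questions when the joint distribution is known and the two parties' evidence is independent given a hidden state with $K$ values, such as the correct answer. We study a myopic dialogue in which each party names prediction sets until it has none left that would surprise an observer, and then yields. With $R$ turns and $O(R^2\log K)\cdot b^{1-1/R}K^{1/R}$ expected bits, this single dialogue matches every conversation of $b\le K$ bits, whatever its content or number of rounds. It attains the same counterfactual-harm and complementarity errors for the final set, up to any fixed additive tolerance, with the same distribution of set sizes. For $\lceil\log_2K\rceil\le b\le K/4$, this length is worst-case optimal up to factors polynomial in $R$ and $\log K$. Single-round collaboration can therefore be longer by a factor of nearly $K$, while $\log K$ turns always suffice with polylogarithmic overhead. The results are information-theoretic, and we do not claim computational efficiency.

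## 1 Introduction

A physician who consults an AI system rarely stops after one exchange. She proposes diagnoses, reads the reply, adds what she knows and asks again. Each exchange costs time and attention. A designer needs to know what another round can buy, what each side should say in it, and when the two may stop.

Noorani, Kiyani, Hassani and Pappas [1] model such conversations as exchanges of prediction sets accompanied by arbitrary text. Their algorithm controls two errors: *counterfactual harm*, in which the AI discards a correct human proposal, and failure of *complementarity*, in which it does not supply an answer that the human missed. The guarantee holds whatever the text says, so it cannot distinguish a productive conversation from an empty one. Agreement theory does show that conditionally independent evidence can be pooled [4, 5]. However, pooling by exchanging posteriors takes a number for every possible answer, and the answer space may be far larger than any conversation.

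We therefore take as our benchmark **the best conversation of a given length for the problem at hand**. It may use any language and any number of rounds, and it may be planned jointly by both parties. Throughout, the joint distribution is known, the parties cooperate, and their evidence is independent given a state with $K$ values. We make three contributions.

*(i) A sufficient condition stated in terms of prediction sets.* A speaker is *exhausted* when she cannot use $b$ bits to name a set whose coverage noticeably exceeds its public probability. We prove that any dialogue of $R$ sufficiently exhaustive turns dominates every $b$-bit conversation (Theorem 5.2). Afterwards, hearing such a conversation would tell the final listener almost nothing new about the answer.

*(ii) A myopic algorithm.* Naming surprising sets until none remains produces such a dialogue, with expected length $b^{1-1/R}K^{1/R}$ up to a factor $O(R^2\log K)$ at fixed tolerance (Theorem 5.3). The algorithm does not plan ahead. It does not depend on the benchmark conversation, the loss or the user's error targets.

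*(iii) A matching lower bound.* For $\lceil\log_2K\rceil\le b\le K/4$, no $R$-turn dialogue improves on this length in the worst case, apart from factors polynomial in $R$ and $\log K$ (Theorem 6.1). When $b$ is polylogarithmic in $K$, one turn costs about $K$ bits, two cost about $K^{1/2}$, three cost about $K^{1/3}$, and so on. Both bounds allow separate budgets for the human and the AI.

## 2 Related Works

**Collaboration through Prediction Sets.** Straitouri et al. [3] study sets as advice to experts. Noorani et al. [2] characterize the optimal refinement of a human's set in one round, and [1] gives online error control over many rounds. These works take the information in the transcript as given. We ask how it should be produced.

**Agreement and Aggregation.** Aaronson [6] bounds the communication needed to agree on a scalar prediction. The closest results to ours are those of Kong and Schoenebeck [4] and Frongillo et al. [5], who show that agreement implies aggregation when signals are substitutes. In [4], consensus means that no party's *entire signal* has much information left. We require only that no *short* proposal is informative, for one party at a time, and we bound the number of turns. Collina et al. [7] obtain aggregation without a common prior under a weak-learning condition. Bedaywi et al. [8] study the computationally efficient design of protocols. Our bound on the number of announcements uses the information potential of [4], which follows the potential argument of [6].

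**Rounds in Communication and Inference.** Removing rounds from a general protocol can increase its length exponentially [9, 10]. Interaction helps in particular estimation problems [11], whereas sequential interaction gains only a constant factor in distributed binary testing [12]. We know of no earlier round-reduction theorem with overhead $K^{1/R}$ for arbitrary conditionally independent signals.

Our proof replaces one party's signal by an independent copy, as in the cut-and-paste arguments of Bar-Yossef et al. [13] and Braverman et al. [14]. Measuring progress by the shrinking of a public candidate pool recalls Yannakakis's protocol [15]. The new step is to show that each exhaustive turn either makes the benchmark redundant or multiplies the public probability of the truth by a large factor, and that redundancy persists across turns. The lower bound adapts the pointer-chasing argument of Nisan and Wigderson [9].

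## 3 Background: Single-Round Collaborative Prediction Sets

The human opens with a set $H\subseteq\mathcal Y$ of candidates for an unknown answer $Y$. The collaboration ends with a set $C$, whose errors are
$$
\mathrm{err}^{\rm CH}(C)=\mathbb P(Y\in H,\ Y\notin C),\qquad 
\mathrm{err}^{\rm Comp}(C)=\mathbb P(Y\notin H,\ Y\notin C).
$$
Dividing by $\mathbb P(Y\in H)$ and $\mathbb P(Y\notin H)$ gives the conditional rates used in [2].

Suppose that $C$ is computed from features $x$ that include $H$. By [2, Theorem 2.1], the smallest expected size under upper bounds on the two errors is attained by a two-threshold set
$$
\bigl\{y:\ 1-p(y\mid x)\le \tau\,\mathbf 1\{y\in H\}+\lambda\,\mathbf 1\{y\notin H\}\bigr\},
\tag{1}
$$
with ties randomized if necessary. This settles how to use the available information. In a conversation, the parties also decide what information becomes available.

## 4 Problem Formulation: Multi-Round Collaboration

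### 4.1 Interaction Protocol

We consider one problem drawn from a known distribution. The human privately observes $X^{\rm hu}$ and the AI privately observes $X^{\rm AI}$. The signals take finitely many values, but none of our bounds depends on how many. The opening set $H$ is a function of $X^{\rm hu}$.

**Assumption 4.1.** There is a state $W$ with at most $K$ values such that $Y$ is a function of $W$, and $X^{\rm hu}$ and $X^{\rm AI}$ are independent given $W$.

The basic case is $W=Y$, as when two sets of tests are independent given the diagnosis. Shared causes of error can be placed in $W$ at the price of a larger $K$.

An **$R$-turn dialogue** starts from the public history $F_0=H$. In turn $i$, the speaker $P_i$ sends a message generated from its own signal and $F_{i-1}$, possibly at random. This extends the history to $F_i$. The human speaks in odd turns and the AI in even turns, so $P_{i+1}$ is the listener of turn $i$. The final listener has signal $U=X^{P_{R+1}}$ and makes the decision. The case $R=1$ is single-round collaboration with an arbitrary accompanying message.

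Length is the expected number of bits sent after the opening, with prefix-free messages. We write $\pi_i(w)=\mathbb P(W=w\mid F_i)$ for the public posterior.

A **$b$-bit conversation** is any protocol, run on the same signals, that exchanges at most $b$ bits after the opening. It may be randomized and may have any number of rounds. Its transcript $T$ includes any public coins, which are not charged, and its final set $C$ is a function of $(H,T)$. Every interaction in the model of [1] whose sets and text fit in $b$ bits is of this form.

### 4.2 Matching User-Specified Requirements

Users may care about different functions of the answer and the transcript. We therefore ask for a guarantee on their joint distribution.

**Definition 4.2.** Let $\widehat T$ be drawn from the conditional law of $T$ given $(F_R,U)$, using fresh randomness. The dialogue *$\gamma$-dominates* the conversation if
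$$
\mathrm{TV}\bigl(\mathrm{law}(W,F_R,U,T),\ \mathrm{law}(W,F_R,U,\widehat T)\bigr)\le\gamma .
$$

The final listener can draw $\widehat T$ alone and read off its final set $\widehat C$. Since $(H,\widehat T)$ has the same law as $(H,T)$, the sizes $|\widehat C|$ and $|C|$ have the same distribution. Each error is the probability of an event, so domination gives
$$
\mathrm{err}^{\rm CH}(\widehat C)\le \mathrm{err}^{\rm CH}(C)+\gamma,\qquad
\mathrm{err}^{\rm Comp}(\widehat C)\le \mathrm{err}^{\rm Comp}(C)+\gamma .
\tag{2}
$$
The same holds for every $[0,1]$-valued function of $(Y,H,T)$. This covers the probability of a miss, the loss of a downstream decision, and every rule-based error of [1] evaluated on the replayed transcript.

The listener need not know which conversation is best. By (2), the optimal set (1) with features $(F_R,U)$ and error targets relaxed by $\gamma$ is no larger in expectation than $C$.

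## 5 Algorithm and Guarantees

Let $F$ be a public history, with posterior $\pi_F$. A **$b$-bit proposal** by party $P$ is a set of states $S$ that is a function of $(F,X^P)$ and takes at most $2^b$ values for each value of $F$. Thus $P$ uses private evidence to select a prediction set from a public catalogue. When $W=Y$, it is a set of answers.

**Definition 5.1.** Party $P$ is *$(\kappa,\eta)$-exhausted* at $F$ if each of its $b$-bit proposals satisfies
$$
\mathbb P(W\in S)\ \le\ (1+\kappa)\,\mathbb E\,\pi_F(S)+\eta .
\tag{3}
$$

A violation of (3) is an opportunity for complementarity: the speaker can point to a set that the public history underrates.

Fix an integer $b\ge1$, a tolerance $\gamma\in(0,1)$, and effort levels $\Lambda_1,\dots,\Lambda_R\ge1$. Set
$$
\kappa=\frac\gamma8,\qquad \delta=\frac{\gamma}{32R},\qquad \eta_i=\frac{\kappa\delta^2}{\Lambda_i}.
\tag{4}
$$

> **Greedy set dialogue.** In turn $i=1,\dots,R$, repeat the following. If $P_i$ has a $b$-bit proposal that violates (3) with parameters $(\kappa,\eta_i)$, conditionally on the current history, take the first one in a fixed public order. The speaker announces which set it selects, and the history is updated. If there is no such proposal, the turn ends.

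The test depends only on the public history. Both parties therefore know the catalogue in use and know when a turn ends. Each announcement costs $b$ bits. The announced sets convey evidence and need not have high coverage themselves.

Our main theorem applies to any dialogue with exhaustive turns, however they are produced.

**Theorem 5.2 (Exhaustive turns dominate all short conversations).** *Suppose that Assumption 4.1 holds and that*
$$
b\,\Lambda_1\Lambda_2\cdots\Lambda_R\ \ge\ K .
$$
*If $P_i$ is $(\kappa,\eta_i)$-exhausted at $F_i$ for every $i\le R$, then the dialogue $\gamma$-dominates every $b$-bit conversation.*

**Theorem 5.3 (Exhaustive turns are short).** *The greedy set dialogue terminates, and $P_i$ is $(\kappa,\eta_i)$-exhausted at $F_i$ for every $i$. The numbers $N_i$ of announcements in its turns satisfy*
$$
\sum_{i=1}^R\frac{\mathbb E N_i}{\Lambda_i}\ \le\ \frac{10^5R^2\ln K}{\gamma^4}.
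$$

For $b\le K$, the choice $\Lambda_i=(K/b)^{1/R}$ gives expected length at most
$$
10^5R^2\gamma^{-4}\ln K\cdot b^{1-1/R}K^{1/R}.
\tag{5}
$$
With $R=\lceil\log_2K\rceil$, this is $O(b\gamma^{-4}\log^3K)$.

The effort can also be shifted to the AI. For $R\ge2$, take $\Lambda_i=1$ in the human's turns and $\Lambda_i=(K/b)^{1/\lfloor R/2\rfloor}$ in the AI's turns. The human then names only $O(R^2\gamma^{-4}\log K)$ sets in expectation, although she must still read the AI's.

The idea of the proof is as follows. After turn $i$, imagine running the benchmark conversation. The exhausted speaker behaves like a decoy drawn from the public distribution of its signal, until the listener's replies reveal a great deal about $W$. If that never happens, the listener can simulate the conversation alone, and this ability survives later turns. If it does happen, the listener could have produced the same evidence by talking to a decoy. An exhaustive next turn must then raise the public probability of the truth by a factor $\Lambda_i$. Probabilities cannot exceed one, so this cannot happen at every turn.

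**Remark 5.4 (A human with fixed behavior).** Fix an arbitrary deterministic rule by which the human replies, given her signal and the transcript. Call an AI strategy that ignores $X^{\rm AI}$ a *script*. Restrict her proposals to those determined by the transcript, of at most $b$ bits, of her talking to one script. If $\Lambda_1\cdots\Lambda_R\ge K$, Theorems 5.2 and 5.3 remain true against all $b$-bit conversations in which she follows that rule. She then only reports her replies to a public questionnaire, and for odd $R$ she does no probabilistic reasoning at all. This requires that her replies be repeatable.

Exhaustion also tells the parties when they may stop.

**Proposition 5.5 (A stopping rule).** *Suppose that Assumption 4.1 holds and that both parties are $(\gamma/16,(\gamma/16)^2)$-exhausted at the same history $F$. For every $b$-bit conversation, a transcript $\widehat T$ drawn from the law of $T$ given $F$ satisfies*
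$$\mathrm{TV}\bigl(\mathrm{law}(W,F,T),\mathrm{law}(W,F,\widehat T)\bigr)\le\gamma .$$
*With no limit on turns, greedy announcements reach such a history after $O(\gamma^{-3}\log K)$ sets in expectation.*

## 6 Limits of Few-Round Collaboration

The product condition in Theorem 5.2 is also necessary, up to a factor polynomial in $R$ and $\log K$ in each turn. The lower bound applies to arbitrary messages.

**Theorem 6.1.** *Let $k=\lceil\log_2K\rceil\le b$ and $m=\lfloor b/k\rfloor$. Suppose that budgets $B_{\rm hu},B_{\rm AI}$ satisfy*
$$
\prod_{i=1}^R\max\Bigl\{1,\ \frac{8R^2k\,B_{P_i}}{b}\Bigr\}\ \le\ \frac K{4b}.
$$
*Then there is an instance satisfying Assumption 4.1 with $W=Y$ in which:*

1. *some $b$-bit conversation outputs a set of size $m$ that always contains $Y$;*
2. *in every $R$-turn dialogue in which each party $P$ sends at most $B_P$ bits in expectation, every final set with $\mathbb E|C|\le m$ misses $Y$ with probability at least $1/4$.*

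**Corollary 6.2 (The value of a round).** *Let $\lceil\log_2K\rceil\le b\le K/4$ and $\gamma<1/4$. Let $B^*$ be the worst case, over instances satisfying Assumption 4.1, of the length that an $R$-turn dialogue needs to $\gamma$-dominate all $b$-bit conversations. Then*
$$
\frac{b^{1-1/R}K^{1/R}}{32R^2\lceil\log_2K\rceil}\ \le\ B^*\ \le\ \frac{10^5R^2\ln K}{\gamma^4}\; b^{1-1/R}K^{1/R}.
$$

The upper bound is (5). The lower bound is Theorem 6.1 with both budgets equal to $\frac{b}{8R^2k}\bigl(\frac K{4b}\bigr)^{1/R}$.

**Remark 6.3.** For dependent evidence, the number of states cannot be replaced by the number of answers. In the construction of Appendix A.4, take $m=1$, let all arities $n_1,\dots,n_R$ equal a power of two $n$, and let the answer be only the last symbol. There are four answers, and $R\log_2n+2$ bits determine the right one. The same proof shows that $R$ turns need $\Omega(n/R^2)$ bits to guess it with probability $3/4$.

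## 7 Discussion and Future Work

Under conditional independence, we have determined the worst-case tradeoff between turns and length up to factors polynomial in $R$ and $\log K$. A myopic exchange of prediction sets attains it, so joint planning and free-form text can improve the worst case only by those factors.

Unlike [1], our comparison needs a known distribution and cooperative parties. The two approaches can be combined. The error guarantee of [1] holds for any score in $[0,1]$, so its online update can calibrate the thresholds in (1) using our final posterior. If the model is wrong, that error control survives, although our efficiency guarantee need not.

The catalogues may be expensive to find and hard for a person to read. Learning interpretable catalogues from past conversations is the main open problem. It also remains to close the logarithmic gap and to treat more than two parties.

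## Appendix A: Proofs

### A.1 Proof of Theorem 5.2

Put $\Gamma=1+2\kappa\le5/4$ and $L_i=\Lambda_i/\delta\ge32$. We use three elementary facts.

**(a)** The signals are independent given $(W,F_i)$, because the likelihood of a history is a product of one factor for each party's signal. For the same reason, a turn does not change the conditional law of the listener's signal given $W$ and the history.

**(b)** Inequality (3) extends by averaging to proposals that also depend on an independent random seed. If such a proposal by $P_i$ at $F_i$ has $\mathbb P(W\in S)\ge\Gamma\,\mathbb E\pi_i(S)$, then (3) rearranges to
$$
\mathbb P(W\in S)\le \Gamma\eta_i/\kappa=\Gamma\delta/L_i .
\tag{6}
$$

**(c)** For distributions $\mu\ll\nu$ on a finite set and $c\ge1$,
$$
\mathrm{TV}(\mu,\nu)=\sum_x(\mu(x)-\nu(x))_+\le c-1+\mu(d\mu/d\nu>c).
\tag{7}
$$

**Step 1: Likelihood ratios along the benchmark.** Fix all coins of the benchmark conversation until Step 6. Given $H$, it is a deterministic binary tree of depth at most $b$. Write $t\preceq T$ if the node $t$ is a prefix of $T$. This event has the form $\{X^{\rm hu}\in\mathcal X^{\rm hu}_t,\ X^{\rm AI}\in\mathcal X^{\rm AI}_t\}$, and a bit sent by one party leaves the other party's set $\mathcal X_t$ unchanged.

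For states with $\pi_i(w)>0$, define
$$
f^{P,i}_t(w)=\mathbb P(X^P\in\mathcal X^P_t\mid W=w,F_i),\qquad 
\bar f^{P,i}_t=\mathbb P(X^P\in\mathcal X^P_t\mid F_i),
$$
$$
\alpha^i_t(w)=\frac{f^{P_i,i}_t(w)}{\bar f^{P_i,i}_t},\qquad
\beta^i_t(w)=\frac{f^{P_{i+1},i}_t(w)}{\bar f^{P_{i+1},i}_t},\qquad
Q^i_t=\bar f^{{\rm hu},i}_t\,\bar f^{{\rm AI},i}_t ,
$$
with $0/0=0$. Thus $\alpha^i$ belongs to the speaker of turn $i$ and $\beta^i$ to its listener. Both equal $1$ at the root, and each changes only on its owner's bits. Also $\sum_w\pi_i(w)\beta^i_t(w)\le1$.

A *decoy* for $P$ at stage $i$ is a fresh draw from the law of $X^P$ given $F_i$. Let $T^i_{\rm sp}$ be the benchmark's transcript with the real speaker and a decoy listener. Let $T^i_{\rm li}$ be its transcript with the real listener and a decoy speaker. Given $F_i$ and $W=w$, the transcripts $T$, $T^i_{\rm sp}$ and $T^i_{\rm li}$ pass through $t$ with respective probabilities
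$$
Q^i_t\alpha^i_t(w)\beta^i_t(w),\qquad Q^i_t\alpha^i_t(w),\qquad Q^i_t\beta^i_t(w).
\tag{8}
$$
Given $F_i$ alone, each of the last two passes through $t$ with probability $Q^i_t$. Passage probabilities sum to at most one over any set of nodes none of which is a prefix of another.

Define the events
$$
\begin{aligned}
\mathcal L_i&=\{\beta^i_t(W)>L_i\text{ for some }t\preceq T\},\\
\mathcal A_i&=\{\text{some }t\preceq T\text{ has }\alpha^i_t(W)>\Gamma\text{ and }\beta^i_s(W)\le L_i\text{ for all }s\preceq t\}.
\end{aligned}
$$
Outside $\mathcal A_i\cup\mathcal L_i$, we have $\alpha^i_t(W)\le\Gamma$ along all of $T$. We also use the following observation, which follows by considering the parent of $t$.

> $(\star)$ Outside $\mathcal A_i$, suppose that $t\preceq T$ ends with a bit sent by $P_{i+1}$, and that $\beta^i_s(W)\le L_i$ at all proper prefixes $s$ of $t$. Then $\alpha^i_t(W)\le\Gamma$.

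**Step 2: An exhausted speaker rarely moves first.** We claim that
$$
\mathbb P(\mathcal A_i)\le\Gamma\delta .
\tag{9}
$$
Let $\mathcal U(w)$ be the set of minimal nodes with $\alpha^i_t(w)>\Gamma$, and put
$$S=\{w:\ T^i_{\rm sp}\text{ passes through }\mathcal U(w)\}.$$
Given $F_i$ and the decoy, $S$ is determined by a transcript with at most $2^b$ values, so it is a proposal by $P_i$. By (8),
$$
\mathbb P(W\in S)=\mathbb E\sum_w\pi_i(w)\sum_{t\in\mathcal U(w)}Q^i_t\alpha^i_t(w)
\ \ge\ \Gamma\,\mathbb E\sum_w\pi_i(w)\sum_{t\in\mathcal U(w)}Q^i_t=\Gamma\,\mathbb E\pi_i(S).
$$
Hence (6) applies. On $\mathcal A_i$, the transcript $T$ passes through a node $t\in\mathcal U(W)$ with $\beta^i_t(W)\le L_i$. Comparing the first two expressions in (8) gives $\mathbb P(\mathcal A_i)\le L_i\,\mathbb P(W\in S)\le\Gamma\delta$.

**Step 3: An informative listener forces progress.** We claim that, for $i<R$,
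$$
\mathbb P\bigl(\mathcal L_i\setminus\mathcal A_i,\ \ \pi_{i+1}(W)\le\Lambda_i\pi_i(W)\bigr)\le\Gamma^2\delta .
\tag{10}
$$
Let $\mathcal V(w)$ be the set of minimal nodes with $\beta^i_t(w)>L_i$. Put
$$
S=\{w:\ T^i_{\rm li}\text{ passes through }\mathcal V(w)\},\qquad
G=\{w:\ \pi_{i+1}(w)\le\Lambda_i\pi_i(w)\}.
$$
Then
$$
\mathbb E\pi_i(S)=\mathbb E\sum_w\pi_i(w)\sum_{t\in\mathcal V(w)}Q^i_t
\le\frac1{L_i}\,\mathbb E\sum_w\pi_i(w)\sum_{t\in\mathcal V(w)}Q^i_t\beta^i_t(w)\le\frac1{L_i}.
$$
The set $G$ is determined by $F_{i+1}$. Hence $S\cap G$ is a proposal by $P_{i+1}$ at $F_{i+1}$, with the stage-$i$ decoy generated from the seed. Since $P_{i+1}$ is exhausted there and $\eta_{i+1}\le\kappa\delta$,
$$
\mathbb P(W\in S\cap G)\le(1+\kappa)\Lambda_i\,\mathbb E\pi_i(S)+\eta_{i+1}\le\Gamma\delta .
$$

On $\mathcal L_i\setminus\mathcal A_i$, observation $(\star)$ shows that $T$ passes through some $t\in\mathcal V(W)$ with $\alpha^i_t(W)\le\Gamma$. Condition on $(W,F_{i+1},X^{P_{i+1}})$. By (a), the transcripts $T$ and $T^i_{\rm li}$ pass through $t$ with respective probabilities
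$$
f^{P_i,i}_t(W)\,\mathbf 1\{X^{P_{i+1}}\in\mathcal X^{P_{i+1}}_t\}
\quad\text{and}\quad
\bar f^{P_i,i}_t\,\mathbf 1\{X^{P_{i+1}}\in\mathcal X^{P_{i+1}}_t\}.
$$
At such a node, the first is at most $\Gamma$ times the second. Summing over these nodes bounds the left side of (10) by $\Gamma\,\mathbb P(W\in S\cap G)\le\Gamma^2\delta$.

**Step 4: Redundancy persists.** We claim that, for $i<R$,
$$
\mathbb P\bigl(\mathcal L_{i+1}\setminus(\mathcal L_i\cup\mathcal A_i\cup\mathcal A_{i+1})\bigr)\le\Gamma^2\delta .
\tag{11}
$$
Let $P=P_i$, the listener of turn $i+1$. By (a), $f^{P,i+1}_t(w)=f^{P,i}_t(w)$. At nodes with $\bar f^{P,i+1}_t>0$, which almost surely include all prefixes of $T$, we therefore have
$$
\beta^{i+1}_t(w)=\alpha^i_t(w)\,r_t,\qquad r_t=\bar f^{P,i}_t\big/\bar f^{P,i+1}_t .
$$
Let $\mathcal N$ be the set of minimal such nodes with $r_t>L_{i+1}/\Gamma$. This set does not depend on $w$. The ratio $r_t$ equals $1$ at the root and changes only on bits sent by $P$, so every node of $\mathcal N$ ends with such a bit.

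On the event in (11), $\alpha^i_t(W)\le\Gamma$ along $T$, while $\beta^{i+1}_t(W)>L_{i+1}$ somewhere on $T$. So $T$ passes through some $t\in\mathcal N$, and $\beta^{i+1}_s(W)\le L_{i+1}$ at all proper prefixes $s$ of $t$. By $(\star)$ at stage $i+1$, we get $\alpha^{i+1}_t(W)\le\Gamma$. By (8), the event has probability at most
$$
\Gamma\,\mathbb E\sum_{t\in\mathcal N}Q^{i+1}_t\sum_w\pi_{i+1}(w)\beta^{i+1}_t(w)
\ \le\ \Gamma\,\mathbb E\sum_{t\in\mathcal N}Q^{i+1}_t
\ \le\ \frac{\Gamma^2}{L_{i+1}}\,\mathbb E\sum_{t\in\mathcal N}Q^{i+1}_tr_t .
$$
Now $Q^{i+1}_tr_t=\bar f^{P,i}_t\,\bar f^{P_{i+1},i+1}_t$. This is the probability of passing through $t$ when the benchmark is run on two independent decoys, one from each stage. The last sum is therefore at most one. Since $1/L_{i+1}\le\delta$, claim (11) follows.

**Step 5: The final listener's simulation.** Call $w$ *light* if $\pi_R(w)<1/(bL_R)$, and *heavy* otherwise. Let
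$$
\Delta=\mathrm{TV}\bigl(\mathrm{law}(W,F_R,U,T),\ \mathrm{law}(W,F_R,U,T^R_{\rm li})\bigr).
$$
Condition on $(W,F_R,U)$ and apply (7) with $c=\Gamma$, in one of two ways.

If $W$ is light, apply it to the two transcripts. Their likelihood ratio at $T$ is $\alpha^R_T(W)$, which exceeds $\Gamma$ only on $\mathcal A_R\cup\mathcal L_R$.

If $W$ is heavy, apply it to the last speaker's signal and its decoy. The two transcripts are the same function of these, so their distance is no larger. The likelihood ratio at the real signal is $\rho(W)$, where
$$
\rho(w)=\frac{\mathbb P(X^{P_R}=x\mid W=w,F_R)}{\mathbb P(X^{P_R}=x\mid F_R)}\quad\text{evaluated at }x=X^{P_R}.
$$
There are at most $bL_R$ heavy states. Split them into $\lceil L_R\rceil\le2L_R$ groups of at most $b$ states each. For each group, the set $S$ of its members with $\rho(w)>\Gamma$ is a $b$-bit proposal, and it satisfies $\mathbb P(W\in S)\ge\Gamma\,\mathbb E\pi_R(S)$. Summing (6) over the groups gives
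$$\mathbb P(W\text{ heavy},\ \rho(W)>\Gamma)\le2\Gamma\delta .$$

Combining the two cases,
$$
\Delta\le2\kappa+2\Gamma\delta+\mathbb P\bigl(\mathcal A_R\cup(\mathcal L_R\cap\{W\text{ light}\})\bigr).
\tag{12}
$$

**Step 6: Concluding the bound.** Exclude the $R$ events in (9) and the $2(R-1)$ events in (10) and (11). Suppose that $\mathcal L_R$ holds and $W$ is light. By (11), applied backwards, every $\mathcal L_i$ holds. By (10), $\pi_{i+1}(W)>\Lambda_i\pi_i(W)$ for all $i<R$. Hence
$$
\pi_1(W)<\frac1{bL_R\Lambda_1\cdots\Lambda_{R-1}}=\frac{\delta}{b\Lambda_1\cdots\Lambda_R}\le\frac\delta K .
$$
This event has probability at most $\delta$, because there are at most $K$ states. Substituting in (12) and using $\Gamma^2<2$,
$$
\Delta\le2\kappa+2\Gamma\delta+R\Gamma\delta+2(R-1)\Gamma^2\delta+\delta\le2\kappa+8R\delta=\gamma/2 .
$$

Averaging over the benchmark's coins preserves this bound. Both $T^R_{\rm li}$ and $\widehat T$ are independent of $W$ given $(F_R,U)$. The distance between their joint laws with $(W,F_R,U)$ thus equals the distance between their joint laws with $(F_R,U)$. That distance is at most $\gamma/2$, since $(F_R,U,\widehat T)$ has the law of $(F_R,U,T)$. The triangle inequality completes the proof. ∎

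### A.2 Proof of Theorem 5.3

Consider an announcement $S$ made in turn $i$. Conditionally on the current history, with posterior $\pi$, let $p=\mathbb P(W\in S)$ and $q=\mathbb E\pi(S)$. Then $p>(1+\kappa)q+\eta_i$. Note that $q$ is the probability of $\{W\in S\}$ when $W$ and $S$ are drawn independently from their marginals.

The Donsker–Varadhan inequality states that $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu g-\ln\mathbb E_\nu e^g$. With $g=\ln(1+\kappa)\mathbf 1\{W\in S\}$, it gives
$$
I(W;S)\ \ge\ p\ln(1+\kappa)-\kappa q\ \ge\ \eta_i\ln(1+\kappa),
\tag{13}
$$
where we used $(1+\kappa)\ln(1+\kappa)\ge\kappa$.

In particular, $S$ is not constant. Each announcement strictly shrinks the finite support of the speaker's signal, so every turn ends. At its end, (3) holds conditionally on each history, and hence on average. By the chain rule,
$$
\ln(1+\kappa)\sum_i\eta_i\,\mathbb EN_i\le I(W;F_R\mid F_0)\le\ln K .
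$$
Finally, $\ln(1+\kappa)\ge\gamma/9$ and $\eta_i=\gamma^3/(8192R^2\Lambda_i)$, and $9\cdot8192<10^5$. ∎

### A.3 Proofs of Remark 5.4 and Proposition 5.5

**Remark 5.4.** Once the AI's decoy and coins are fixed, its strategy is a script. The human's proposals in Steps 2 and 3 are therefore of the restricted kind.

In Step 5, apply (7) to the transcripts for every state. This gives $\Delta\le2\kappa+\mathbb P(\mathcal A_R\cup\mathcal L_R)$ without any further proposal. Since $\beta^R_t(w)\le1/\pi_R(w)$, the event $\mathcal L_R$ implies $\pi_R(W)<1/L_R$. Step 6 then goes through under $\Lambda_1\cdots\Lambda_R\ge K$.

Reporting a scripted transcript takes at most $b$ bits and reveals at least as much as the set that it determines. So (13) also holds. ∎

**Proposition 5.5.** Now put $\kappa=\gamma/16$ and $\Gamma=1+2\kappa$. Define the two ratios $\alpha,\beta$ at $F$ as in Step 1. By the argument of Step 2, when either party talks to a decoy, its ratio at $W$ exceeds $\Gamma$ at some prefix with probability at most $\Gamma\kappa^2/\kappa=\Gamma\kappa$.

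At the first prefix of $T$ where one ratio exceeds $\Gamma$, the other is at most $\Gamma$. By (8), such a prefix exists with probability at most $2\Gamma^2\kappa$. If there is none, then $\alpha_T(W)\beta_T(W)\le\Gamma^2$.

Apply (7) with $c=\Gamma^2$. Jointly with $(W,F)$, the transcript $T$ is within $\Gamma^2-1+2\Gamma^2\kappa\le8\kappa=\gamma/2$ of the transcript of two decoys. The last paragraph of Step 6, with $U$ omitted, gives the first claim. By (13), the expected number of announcements is at most $\ln K/(\kappa^2\ln(1+\kappa))$. ∎

### A.4 Proof of Theorem 6.1

**Step 1: The instance.** For $j\le R$, let $n_j$ be the least power of two that is at least $\max\{1,2R^2B_{P_j}/m\}$, and let $n_{R+1}=4$. Since $m\ge b/(2k)$, we have $n_j\le\max\{1,8R^2kB_{P_j}/b\}$. Hence $m\,n_1\cdots n_{R+1}\le K$.

For each tree $a\in[m]$, level $j\le R+1$ and prefix $v\in[n_1]\times\dots\times[n_{j-1}]$, draw an independent uniform entry $g^a_j(v)\in[n_j]$. The AI holds level $1$, and $P_j$ holds level $j+1$. Thus level $j\le R$ is held by the *listener* of turn $j$.

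Define the paths by $V^a_j=g^a_j(V^a_1,\dots,V^a_{j-1})$. Draw $J$ uniformly from $[m]$, independently of everything else, and set
$$
W=Y=(J,V^J_1,\dots,V^J_{R+1}),\qquad H=\varnothing .
$$
Conditioning on $Y$ fixes $R+1$ specified entries and leaves the others independent, so Assumption 4.1 holds.

The parties can read out all $m$ paths level by level, using $m\log_2(n_1\cdots n_{R+1})\le mk\le b$ bits. The resulting $m$ candidates contain $Y$, which proves part 1.

**Step 2: Each turn says little about the next level.** Consider any $R$-turn dialogue within the budgets. Public coins, if present, are included in all conditioning. Let $V_{<j}$ list the first $j-1$ symbols of all $m$ paths. Fixing $V_{<j}$ fixes specified entries, so the two signals are independent given $V_{<j}$ and any history.

Fix $j\le R$. For $a\in[m]$ and $c\in[n_j]$, let $Z_{a,c}=g^a_{j+1}(V^a_{<j},c)$. Given $V_{<j}$, these entries are independent, uniform and held by $P_j$. Therefore
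$$
\sum_{a,c}I(Z_{a,c};F_j\mid V_{<j})
\le I(X^{P_j};F_j\mid V_{<j})
\le I(X^{P_j};F_j\mid V_{<j},X^{P_{j+1}})
\le B_{P_j}\ln2 .
$$
The middle inequality uses the independence of the signals. For the last, apply the chain rule over turns. The other party's messages contribute zero, and each message of $P_j$ contributes at most its conditional entropy, which is at most $\ln 2$ times its expected length.

Let $d_{a,c}$ be the total variation distance from uniform of the law of $Z_{a,c}$ given $(F_j,V_{<j})$. Pinsker's and Jensen's inequalities give
$$
\frac1{mn_j}\sum_{a,c}\mathbb E\,d_{a,c}\le\sqrt{\frac{B_{P_j}\ln2}{2mn_j}}\le\frac1{2R}.
\tag{14}
$$

**Step 3: Induction over levels.** Define
$$
D_j=\frac1m\sum_a\mathbb E\,\mathrm{TV}\bigl(\mathrm{law}(V^a_j\mid F_{j-1},V_{<j}),\ \mathrm{Unif}[n_j]\bigr),
$$
so that $D_1=0$. For $j\le R$, the level-$j$ symbols are held by the listener of turn $j$. This has two consequences.

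- Turn $j$ does not change their conditional law.
- Given $(F_j,V_{<j})$, they are independent of the entries $Z_{a,c}$. Hence the law of $V^a_{j+1}$ given $(F_j,V_{<j+1})$ is at distance $d_{a,V^a_j}$ from uniform.

Since $0\le d_{a,c}\le1$, replacing $V_j^a$ by a uniform index changes the average of $\mathbb E\,d_{a,V_j^a}$ over $a$ by at most $D_j$. By (14), $D_{j+1}\le D_j+1/(2R)$. Thus $D_{R+1}\le1/2$.

**Step 4: The final set.** The last level is held by $P_R$. Given $(F_R,V_{<R+1})$, it is therefore independent of the final listener's set $C$. If the last symbol of path $a$ were uniform, $C$ would contain that path with conditional probability at most one quarter of the number of its elements from tree $a$. Averaging over $J$ gives
$$
\mathbb P(Y\in C)\le\frac{\mathbb E|C|}{4m}+D_{R+1}\le\frac34 ,
$$
which proves part 2. ∎
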